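# The Egalitarian Solution Can Be Made Strategy-Proof for Every Risk Attitude under Matroid Rank Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ortega (2017) showed that, in multi-unit assignment with dichotomous preferences, the egalitarian solution is Lorenz dominant and resists coalitions of risk-neutral agents who can only hide acceptable objects. I extend the domain to matroid rank preferences and allow every misreport in it. I construct a lottery that implements the egalitarian solution, is Lorenz dominant ex ante and ex post, and cannot be manipulated by a single agent, whatever her attitude to risk. On Ortega's additive domain, such a lottery can be drawn in polynomial time. For agents with concave utilities, these lotteries are weakly group strategy-proof on the matroid domain and group strategy-proof on the additive one. In general, no universally strategy-proof mechanism implements the egalitarian solution, which answers a question of Babaioff, Ezra and Feige.

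## 1. Introduction

In a multi-unit assignment problem, a clearinghouse distributes copies of several objects without charging for them, and nobody may hold two copies of the same object. Work shifts, interview slots and places in sports sessions are typical cases. When preferences are dichotomous, each agent cares only about how many usable objects she receives. Ortega (2017) recommends the egalitarian solution for these problems. It makes the expected numbers of objects as equal as possible, in the sense of Lorenz dominance, and no coalition can raise its members' expected numbers by hiding acceptable objects.

Agents need not rank lotteries by expected numbers, however. A worker who needs two shifts to qualify for a benefit may care mostly about the probability of getting two. The egalitarian solution leaves that probability open. Nor is it enough to give everybody her expected number rounded up or down. A worker may then gain by asking for a shift she cannot use, as Example 1 shows.

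My contribution is to show that the lottery can be chosen so that no such gain exists. The number of usable objects obtained by telling the truth then stochastically dominates the number obtained by any lie. The clearinghouse does not need to know risk attitudes, and it gives up nothing in Lorenz dominance. The result holds when each agent's usable bundles form a privately known matroid. This covers, for instance, a worker who can take one shift a day and four in a week.

The construction is short. Everybody receives her egalitarian number rounded down, and a random set of agents receives one more object. This set is drawn from the feasible distribution of largest entropy that has the required marginals. The proof rests on an inequality for random bases of a matroid (Lemma 2), which to my knowledge is new.

### 1.1 Related Literature

The paper builds on three lines of work.

1. *Egalitarian lotteries.* Bogomolnaia and Moulin (2004) study unit demand, where an agent has only two outcomes and risk attitudes play no role. Ortega (2017) treats multi-unit demand with linear utilities and understatements only. With additive preferences and one copy of each object, group strategy-proofness in expectation is known for unrestricted misreports. In that setting, Halpern et al. (2020), building on Kurokawa et al. (2015), and Aziz (2020) implement the solution by lotteries that are also fair ex post. Their incentive guarantees concern the expected number of objects.

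2. *Priority mechanisms for matroid rank preferences.* Babaioff, Ezra and Feige (2021), henceforth BEF, give a deterministic strategy-proof mechanism that is Lorenz dominant among deterministic assignments. Barman and Verma (2022) prove it weakly group strategy-proof. With random priorities it is universally strategy-proof, and so robust to risk attitudes, but it is not Lorenz dominant ex ante. BEF leave open whether the mechanisms of Halpern et al. and Aziz are universally strategy-proof. The present paper combines the ex-ante fairness of the first line of work with the robustness to risk and the larger domain of the second.

3. *Polymatroids and rounding.* The structure of the egalitarian solution is due to Fujishige (1980) and Dutta and Ray (1989), and that of its integer counterpart to Frank and Murota (2022). Maximum-entropy rounding was used for spanning trees by Asadpour et al. (2017), and dependent rounding is due to Gandhi et al. (2006). I use the log-concavity theorem of Anari, Oveis Gharan and Vinzant (2021); see also Brändén and Huh (2020). Elements of a random basis can be positively correlated, so arguments based on negative correlation are unavailable for general matroids. Huh, Schröter and Wang (2022) bound such correlations by a Hessian argument, and my proof of Lemma 2 starts with a step of the same kind.

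### 1.2 Summary of Results

On the matroid domain, every lottery that rounds the egalitarian solution is Lorenz dominant ex ante and ex post, and is envy-free for all risk attitudes (Theorem 1). Some of these lotteries are manipulable (Example 1).

The main result is that the maximum-entropy lottery is strategy-proof for all risk attitudes. On the additive domain, so is a polynomial-time lottery (Theorem 2).

When utilities are concave, coalitions cannot make all their members better off. On the additive domain, they cannot even help one member without hurting another (Theorem 3).

Theorem 4 gives two limits. Universal strategy-proofness is incompatible with ex-ante Lorenz dominance. Also, concavity cannot be dropped from Theorem 3 for any rounding that treats equals equally.

Section 2 presents the model and Section 3 the mechanisms. Sections 4 and 5 study manipulation by individuals and by groups. Section 6 contains the impossibility results, and Section 7 concludes. Proofs are collected in the Appendix.

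## 2. Model

There is a finite set $N$ of agents and a finite set $M$ of objects. Object $k$ has $q_k\ge1$ copies. For a vector $y$ and a set $T$, write $y(T)=\sum_{j\in T}y_j$.

The **usable bundles** of agent $i$ are the independent sets of a matroid on $M$ with rank function $r_i$. Her **score** for a bundle $X_i\subseteq M$ is $r_i(X_i)$, the size of its largest usable subset. I call this the **matroid domain**. Ortega's model is the **additive domain**, in which $r_i(X_i)=|X_i\cap R_i|$ for a set $R_i$ of acceptable objects.

Agent $i$ maximizes the expectation of $w_i(r_i(X_i))$, where $w_i$ is strictly increasing. The function $w_i$ describes her attitude to risk and is never reported.

An **assignment** is a list of bundles $(X_i)_{i\in N}$ in which object $k$ appears at most $q_k$ times. It is **individually rational (IR)** if every bundle is usable. A **mechanism** maps each reported profile $r$ to a lottery over assignments that are IR for $r$. Agents may report any preference in the domain under consideration. Objects cannot be passed on after the draw. I write $U_i=|X_i|$ for the random size of $i$'s bundle.

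The vector $y$ **Lorenz dominates** $y'$ if, for every $k$, the sum of the $k$ smallest entries of $y$ is at least the corresponding sum for $y'$. A **lower set** of $y$ is a set of the form $\{j:y_j\le t\}$ or $\{j:y_j<t\}$. Define

$$f(T)=\min_{Y\subseteq M}\Big\{q(M\setminus Y)+\sum_{i\in T}r_i(Y)\Big\},$$

$$\mathcal U(r)=\{y\in\mathbb R^N_{\ge0}: y(T)\le f(T)\ \ \forall T\subseteq N,\ \ y(N)=f(N)\}.$$

The number $f(T)$ is the largest total score that $T$ can obtain. It depends only on the preferences of the members of $T$. The polytope $\mathcal U(r)$ is the set of efficient profiles of expected scores. The next lemma collects known facts.

**Lemma 1.**

(a) *The function $f$ is integer-valued, nondecreasing and submodular. The score profiles of assignments are exactly the nonnegative integer vectors $y$ with $y(T)\le f(T)$ for all $T$. Each is the size profile of an IR assignment.*

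(b) *The set $\mathcal U(r)$ has a unique leximin element $u$, and $u(T)=f(T)$ for every lower set $T$ of $u$.*

(c) *For an integer vector $y$, the set $\{x\in[0,1]^N:y+x\in\mathcal U(r)\}$, if nonempty, is the base polytope of a matroid on $N$. So is each of its nonempty faces.*

## 3. Egalitarian Mechanisms

### 3.1 The Egalitarian Solution

The **egalitarian solution (ES)** is the vector $u$ of Lemma 1(b). It maximizes the smallest expected score, then the second smallest, and so on. A mechanism is **egalitarian** if, at every reported profile and for every agent $j$,

$$\mathbb E U_j=u_j\quad\text{and}\quad U_j\in\{\lfloor u_j\rfloor,\lceil u_j\rceil\}\text{ with probability one.}$$

Agent $j$ is **lucky** if $U_j>u_j$.

A random score $V$ **stochastically dominates** $V'$ if $\Pr(V\ge t)\ge\Pr(V'\ge t)$ for all $t$. Equivalently, $\mathbb Ew(V)\ge\mathbb Ew(V')$ for every increasing $w$.

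**Theorem 1.** *On the matroid domain, every egalitarian mechanism has the following properties under truthful reports.*

(i) *Its expected score profile Lorenz dominates that of every lottery.*

(ii) *Each of its realized score profiles Lorenz dominates that of every assignment.*

(iii) *For all agents $i$ and $j$, $r_i(X_i)$ stochastically dominates $r_i(X_j)$.*

Parts (i) and (ii) follow from the polymatroid theory cited above. I include a short proof for completeness.

### 3.2 The Maximum-Entropy Mechanism

Let $x=u-\lfloor u\rfloor$. Consider the distributions over sets $L\subseteq N$ with $\lfloor u\rfloor+\mathbf 1_L\in\mathcal U(r)$ under which $\Pr(j\in L)=x_j$ for all $j$. By Lemma 1(c), there is at least one.

The **maximum-entropy mechanism (ME)** draws $L$ from the one that maximizes $-\sum_L\Pr(L)\log\Pr(L)$. It then selects an IR assignment with sizes $\lfloor u\rfloor+\mathbf 1_L$, which exists by Lemma 1(a). ME is egalitarian, and $L$ is its set of lucky agents. All results about ME hold however the final assignment is selected.

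### 3.3 The Dependent-Rounding Mechanism

Given a bipartite graph with edge weights $z_e\in[0,1]$, the polynomial-time algorithm of Gandhi et al. (2006) selects a random set of edges with three properties.

- (P1) Each edge $e$ is selected with probability $z_e$.
- (P2) The number of selected edges at each vertex is the total weight at that vertex, rounded up or down.
- (P3) If the edges in a set $J$ share a vertex, then the probability that none is selected is at most $\prod_{e\in J}(1-z_e)$.

On the additive domain, a polynomial number of maximum-flow computations yields a matrix $(z_{ik})$ of assignment probabilities with row sums $u$ (Megiddo, 1974; Fujishige, 1980). View it as a weighted graph between agents and objects.

The **dependent-rounding mechanism (DR)** joins each agent $i$ to a private dummy object by an edge of weight $\lceil u_i\rceil-u_i$. It then rounds the graph and discards the dummies. By (P1) and (P2), DR respects capacities and is egalitarian. An agent with fractional $u_i$ is lucky exactly when her dummy edge is not selected.

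## 4. Manipulation by Individuals

A mechanism is **SD-strategy-proof** if, whatever the others report, an agent's score when she is truthful stochastically dominates her true score under any other report. This is Gibbard's (1977) requirement that truth be optimal for all utilities consistent with the ranking of outcomes. It compares whole distributions of scores, so it is not determined by the matrix of assignment probabilities.

**Example 1** (An egalitarian mechanism can be manipulable). There are six objects, with one copy of each. Agents 1, 2 and 3 accept $\alpha,\beta,\gamma,\delta$, and agent 4 accepts $\epsilon,\zeta$. The ES is $(\frac43,\frac43,\frac43,2)$. Agent 1 therefore scores 2 with probability $\frac13$ and 1 otherwise.

If agent 1 also claims to accept $\epsilon$, the ES gives $\frac32$ to everybody. An egalitarian mechanism may then use this lottery.

| Probability | Agent 1 | Agent 2 | Agent 3 | Agent 4 |
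|---|---|---|---|---|
| $1/2$ | $\alpha,\beta$ | $\gamma$ | $\delta$ | $\epsilon,\zeta$ |
| $1/2$ | $\epsilon$ | $\alpha,\beta$ | $\gamma,\delta$ | $\zeta$ |

Agent 1 now scores 2 with probability $\frac12$. If her utilities for the scores $0,1,2$ are $0,1,5$, the lie raises her expected utility from $\frac73$ to $\frac52$.

ME instead makes each of the six pairs of agents lucky with equal probability. After the lie, agent 1 scores 2 only if the lucky pair is $\{1,4\}$, which has probability $\frac16$.

**Theorem 2.** *ME is SD-strategy-proof on the matroid domain. DR, which runs in polynomial time, is SD-strategy-proof on the additive domain.*

The idea of the proof is as follows. An agent belongs to a group $B$ whose total true score is bounded, whatever she reports. A lie can make her lucky more often, but it must also raise the expected scores of the others in $B$. Her true score can be high only when she is lucky and few members of $B$ are. The next lemma shows that this event is rare enough.

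**Lemma 2.** *Let $L$ be a random basis of a matroid on $N$, drawn with probability proportional to $\prod_{j\in L}\gamma_j$ for positive weights $\gamma_j$. For every $B\subseteq N$, every $i\in B$ and every integer $a\ge1$,*

$$\Pr\big(i\in L,\ |L\cap B|\le a\big)\cdot\mathbb E|L\cap B|\ \le\ a\,\Pr(i\in L).$$

Equality holds when $|L\cap B|$ is always $a$. If the members of $B$ were exchangeable, the lemma would follow by summing over $i\in B$. Its content is that no symmetry is needed.

## 5. Manipulation by Groups

A mechanism is **weakly group strategy-proof** if no joint misreport makes every member of a coalition strictly better off. It is **group strategy-proof** if none makes every member weakly better off and some member strictly better off.

**Theorem 3.** *Suppose that the members of a coalition have concave utility functions $w_i$. Then every egalitarian mechanism is weakly group strategy-proof on the matroid domain, and group strategy-proof on the additive domain.*

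The second statement extends Ortega's theorem from understatements to all additive misreports, for arbitrary capacities. The first cannot be strengthened to group strategy-proofness, as the next example shows. BEF give a related impossibility.

**Example 2** (An indifferent agent helps another). There is one copy of each of four objects. Agent 1 can use $\alpha$ or $\beta$, but not both. Agent 2 accepts $\alpha,\gamma$, and agent 3 accepts $\beta,\delta$. The ES is $(1,\frac32,\frac32)$. If agent 1 reports only $\beta$, it becomes $(1,2,1)$.

## 6. Two Limits

A mechanism is **universally strategy-proof** if it is a lottery, independent of the reports, over deterministic strategy-proof mechanisms. This implies SD-strategy-proofness. A mechanism **treats equals equally** if agents with identical reports receive the same distribution of bundles.

**Theorem 4.** *Consider the additive domain with one copy of each object.*

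(i) *With nine agents and seven objects, no universally strategy-proof mechanism yields the ES in expectation at every profile.*

(ii) *With two agents who have strictly convex utilities and three objects, no egalitarian mechanism that treats equals equally is weakly group strategy-proof.*

Part (i) assumes no ex-post fairness. It answers BEF's question negatively for the mechanisms of Halpern et al. and Aziz, and for any other implementation of the ES. An ex-ante Lorenz dominant profile must be the ES, so part (i) also shows that BEF's random-priority mechanism is not Lorenz dominant ex ante.

## 7. Conclusion

Under matroid rank preferences, a designer can offer Lorenz dominance ex ante and ex post and still make truth-telling optimal for each individual, whatever her risk attitude. This depends on the choice of lottery, and it cannot be achieved by mixing deterministic strategy-proof mechanisms. On the additive domain a suitable lottery can be drawn in polynomial time. I leave open whether an exact polynomial-time mechanism with the same properties exists for general matroids.

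## Appendix: Proofs

### Proof of Lemma 1

(a) Let $y$ be a nonnegative integer vector. Replace object $k$ by $q_k$ parallel copies, and truncate the matroid of agent $i$ at rank $y_i$. By the matroid union theorem (Schrijver, 2003, Chapter 42), the largest total size of an IR assignment with $|X_i|\le y_i$ for all $i$ is

$$\min_Y\Big\{q(M\setminus Y)+\sum_i\min\{y_i,r_i(Y)\}\Big\}=\min_T\{f(T)+y(N\setminus T)\}.$$

This equals $y(N)$ exactly when $y(T)\le f(T)$ for all $T$. Moreover, any assignment can be shrunk to an IR one with the same scores.

Integrality and monotonicity of $f$ are clear. For submodularity, let $Y$ and $Y'$ attain $f(T)$ and $f(T')$. Use $Y\cap Y'$ to bound $f(T\cup T')$ and $Y\cup Y'$ to bound $f(T\cap T')$.

(b) By (a), $\mathcal U(r)$ is the base polytope of an integral polymatroid. The claim is Fujishige's (1980) characterization of its lexicographically optimal base.

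(c) Integral base polyhedra are closed under integer translation, intersection with integer boxes, and passage to faces. Those contained in the unit cube are the base polytopes of matroids (Fujishige, 2005). ∎

I use two properties of egalitarian mechanisms repeatedly. First, for a lower set $T$ of $u$, the inequality $U(T)\le f(T)$ is an equality in expectation. Hence

$$U(T)=f(T)\quad\text{with probability one.}\tag{1}$$

Second, for every integer $t$,

$$\Pr(U_j\ge t)=\min\{1,(u_j-t+1)_+\},\tag{2}$$

which is nondecreasing in $u_j$.

### Proof of Theorem 1

Let $y$ be the expected score profile of any lottery. For real $t$, put $T=\{j:u_j<t\}$. Then

$$\sum_j(t-y_j)_+\ \ge\ t|T|-y(T)\ \ge\ t|T|-f(T)=\sum_j(t-u_j)_+.$$

If $t$ is an integer, then $U_j\le t$ on $T$ and $U_j\ge t$ outside $T$. By (1), the right side then also equals $\sum_j(t-U_j)_+$.

The sum of the $k$ smallest entries of any vector $y$ is $\max_t\{kt-\sum_j(t-y_j)_+\}$. The maximum is attained at the $k$-th smallest entry, which is an integer when $y$ is the score profile of an assignment. This proves (i) and (ii).

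For (iii), if $u_j\le u_i$, use $r_i(X_j)\le U_j$ and (2). Otherwise $T=\{h:u_h\le u_i\}$ does not contain $j$. Give $X_j$ to $i$ in place of $X_i$, and give $j$ nothing. Lemma 1(a) and (1) yield $r_i(X_j)+U(T\setminus\{i\})\le f(T)=U(T)$. Thus $r_i(X_j)\le U_i$ with probability one. ∎

### Proof of Lemma 2

I begin with a statement about sequences.

**Lemma 3.** *Let $n\ge2$, and let $A_0,\dots,A_n$ and $C_0,\dots,C_{n-1}$ be positive numbers. Suppose that $\rho_k=C_{k+1}/C_k$ is nonincreasing and that*

$$A_{k+2}+\rho_k^2A_k\le2\rho_kA_{k+1}\qquad(0\le k\le n-2).\tag{3}$$

*Let $l$ be an integer with $1\le l\le n-1$, and put $e=n-2l$.*

(a) *If $e\le2l-2$, then $l\,C_0A_n\le n\,C_{n-l}A_l$.*

(b) *If $e\ge\max\{2,2l-1\}$, then $C_0A_n\le2C_{n-l}A_l+C_{2l}A_e$.*

(c) *In the only remaining case, $e=l=1$, we have $C_0A_3\le4C_2A_1$.*

*Proof.* Part (c) follows from $A_3\le2\rho_1A_2\le4\rho_1\rho_0A_1$.

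For $m\ge1$, put $F_m=A_m/m$ and $t_m=\log(F_{m+1}/F_m)$. For $k\ge1$, inequality (3) reads

$$(k+2)F_{k+2}+k\rho_k^2F_k\le(2k+2)\rho_kF_{k+1}.$$

The weighted AM–GM inequality gives $(k+2)t_{k+1}-kt_k\le2\log\rho_k$. For $k=0$, (3) gives $2t_1\le2\log\rho_0$.

Let $Q(x)=x(x+1)$ for $x\ge0$ and $Q(x)=0$ for $x<0$. Multiply the $k$-th inequality by $k+1$ and sum over $k<m$. The left side telescopes, so

$$Q(m)\,t_m\le\sum_{k=0}^{m-1}2(k+1)\log\rho_k\qquad(1\le m\le n-1).$$

Put $\Delta_x=\log(\rho_{x-1}/\rho_x)\ge0$ for $1\le x\le n-2$. Then $\log\rho_k=\log\rho_{n-2}+\sum_{x>k}\Delta_x$. Substituting,

$$t_m\le\log\rho_{n-2}+\sum_x\Delta_x\min\{1,Q(x)/Q(m)\},$$

$$\log(C_{n-l}/C_0)=(n-l)\log\rho_{n-2}+\sum_x\Delta_x\min\{x,n-l\}.$$

Sum the first line over $m=l,\dots,n-1$ and subtract the second. This gives

$$\log\frac{C_0A_n/n}{C_{n-l}A_l/l}\le\sum_{x=1}^{n-2}\Delta_x\,g_l(x),\tag{4}$$

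where

$$g_l(x)=h_l(x)-\min\{x,n-l\},\qquad h_l(x)=\sum_{m=l}^{n-1}\min\{1,Q(x)/Q(m)\}.$$

Since $1/Q(m)=1/m-1/(m+1)$, for integers $1\le x\le n$ we have

$$l\,h_l(x)=Q(x)-Q(x-l)-l\,Q(x)/n.\tag{5}$$

*Part (a).* By (4), it suffices to show $g_l\le0$. Clearly $h_l\le n-l$, so it remains to show $h_l(x)\le x$.

For $x\ge l$, (5) turns this into $(x+1)(n-x)\le nl$. The left side is an integer and is at most $n(n+2)/4+1/4$. As $n+2\le4l$, the inequality holds.

For $x\le l$, the ratio $h_l(x)/x=(x+1)(1/l-1/n)$ increases in $x$. The claim therefore follows from the case $x=l$.

*Part (b).* Here $e>l$. Put $D(x)=-2l\,g_l(x)-e\,g_e(x)$. By (5),

$$D(x)=2l\min\{x,l+e\}+e\min\{x,2l\}-2Q(x)+2Q(x-l)+Q(x-e).$$

I claim that $D(x)\ge0$ for $1\le x\le n$.

- If $x\le l$, then $D(x)=x(n-2x-2)\ge x(e-2)\ge0$.
- If $l\le x\le2l$, then $D(x)\ge(e-2l)x+2l(l-1)$. This is nonnegative if $e\ge2l$. If $e=2l-1$, then $l\ge2$, so $x\le2l\le2l(l-1)$.
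- If $2l<x\le n$, then $D(x)-D(x-1)=2l\,\mathbf 1\{x\le l+e\}-4l+2(x-e)_+\le0$. Substitution gives $D(n)=0$, so $D\ge0$ on this range too.

Now add $2l/n$ times (4) to $e/n$ times the version of (4) with $e$ in place of $l$. The right side is nonpositive. Hence, by AM–GM,

$$\frac{C_0A_n}{n}\le\Big(\frac{C_{n-l}A_l}{l}\Big)^{2l/n}\Big(\frac{C_{2l}A_e}{e}\Big)^{e/n}\le\frac{2C_{n-l}A_l+C_{2l}A_e}{n}.\qquad∎$$

I now prove Lemma 2. We may assume $\Pr(i\in L)>0$. Let $s$ be the rank of the matroid, let $W=|L\cap B|$, and let

$$p(z)=\sum_L\Pr(L)\prod_{j\in L}z_j.$$

Anari, Oveis Gharan and Vinzant (2021, Theorem 4.2 of the arXiv version) prove that the basis generating polynomial of a matroid is completely log-concave. That is, the polynomial and all its iterated derivatives in nonnegative directions are either zero or log-concave on the positive orthant. Rescaling the variables preserves this property, so $p$ has it.

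*Step 1: two sequences.* Fix $\varepsilon>0$. Put $v=\mathbf 1_B+\varepsilon\mathbf 1_N$ and $z=\mathbf 1_{N\setminus B}+\varepsilon\mathbf 1_N$, and define

$$A_m=\partial_v^m p(z),\qquad C_k=\partial_v^k\partial_ip(z).$$

These numbers are positive for $m\le s$ and $k\le s-1$, and zero for larger indices. By Taylor's formula, as $\varepsilon\to0$,

$$A_m/m!\to\Pr(W=m),\qquad C_k/k!\to\Pr(i\in L,\ W=k+1).\tag{6}$$

Log-concavity of $\partial_v^k\partial_ip$ in the direction $v$ gives $C_kC_{k+2}\le C_{k+1}^2$. So $\rho_k=C_{k+1}/C_k$ is nonincreasing.

Let $k\le s-2$. Since $\partial_i^2p=0$, log-concavity of $\partial_v^kp$ at $z$ in the direction $v+\xi\mathbf 1_{\{i\}}$ gives, for every real $\xi$,

$$A_k(A_{k+2}+2\xi C_{k+1})\le(A_{k+1}+\xi C_k)^2.$$

Taking $\xi=(\rho_kA_k-A_{k+1})/C_k$ yields (3). Therefore Lemma 3 applies to the shifted sequences $A_k,\dots,A_{k+n}$ and $C_k,\dots,C_{k+n-1}$ whenever $n\ge2$ and $k+n\le s$.

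*Step 2: an inequality in each degree.* Fix an integer $d\ge0$. Put $b=d-a$ and $e=a-b$. Let $G_k=C_kA_{d-k}$ for $0\le k\le d$, and $G_k=0$ for $k>d$. I claim that

$$\sum_{k=0}^{a-1}(b-k)\binom dkG_k\le a\binom daG_a.\tag{7}$$

If $b\le0$, the left side is nonpositive, so assume $b\ge1$.

A positive term on the left has $k<\min\{a,b\}$ and $d-k\le s$. For such a $k$, apply Lemma 3 to the sequences shifted by $k$, with $n=d-2k$ and $l=b-k$. Then $n-l=a-k\ge1$ and $n-2l=e$. Its three cases give:

- in case (a), $lG_k\le(d-2k)G_a$;
- in case (b), $lG_k\le2lG_a+lG_{b+l}\le(d-2k)G_a+lG_{b+l}$;
- in case (c), where $e=1$ and $k=b-1$, $lG_k\le(d-2k)G_a+G_a$.

In case (b) we have $l<e$, so $b+l<a$. The left side of (7) therefore contains the term $-l\binom d{b+l}G_{b+l}$. Since $b<d/2$, we have $\binom d{b-l}\le\binom d{b+l}$, and this term absorbs the extra $l\binom dkG_{b+l}$. Different values of $k$ use different terms.

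Next, the identity $(d-2k)\binom dk=(k+1)\binom d{k+1}-k\binom dk$ gives

$$\sum_{k<\min\{a,b\}}(d-2k)\binom dk=\min\{a,b\}\binom da.$$

This proves (7) unless case (c) occurs. In that case $\min\{a,b\}=a-1$, and the extra coefficient of $G_a$ is $\binom d{b-1}\le\binom da$. So (7) holds again.

*Step 3: summation.* Divide (7) by $d!$ and sum over $d$. The result is

$$\Big(\sum_{k<a}\frac{C_k}{k!}\Big)\sum_m(m-a)\frac{A_m}{m!}\le a\,\frac{C_a}{a!}\sum_m\frac{A_m}{m!}.$$

Let $\varepsilon\to0$. By (6),

$$\Pr(i\in L,\ W\le a)\,(\mathbb EW-a)\le a\Pr(i\in L,\ W=a+1).$$

Adding $a\Pr(i\in L,\ W\le a)$ to both sides proves Lemma 2. ∎

### Proof of Theorem 2

Here and in the next proof, $r$ is the true profile and $r'$ the reported one. Primes mark quantities at $r'$. Let $V_j=r_j(X'_j)$ be agent $j$'s true score under the misreport. Then $V_j\le U'_j$, with equality for truthful agents.

**Lemma 4.** *Fix an egalitarian mechanism and a real number $\lambda$. Let $T'$ be a lower set of $u'$ that contains only truthful agents, and let $B=\{j:u_j\le\lambda\}\setminus T'$. Then $V(B)\le\lambda|B|$ with probability one.*

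*Proof.* Let $T=\{j:u_j\le\lambda\}$. Since the members of $T'$ are truthful, (1) gives $V(T')=U'(T')=f'(T')=f(T')$. By Lemma 1,

$$V(B)\le f(T\cup T')-f(T')\le f(T)-f(T\cap T')\le u(T)-u(T\cap T')\le\lambda|B|.\qquad∎$$

Suppose that only agent $i$ misreports. We may treat the reports of the others as their true preferences. Write $\lambda=u_i=c+\theta$, with $c$ an integer and $0\le\theta<1$, and write $\lambda'=u'_i$.

If $\lambda'\le\lambda$, the claim follows from $V_i\le U'_i$ and (2). So assume $\lambda'>\lambda$. The truthful score is $c+1$ with probability $\theta$ and $c$ otherwise. It therefore suffices to show that

$$V_i\le c+1\text{ with probability one, and }\Pr(V_i=c+1)\le\theta.\tag{8}$$

Apply Lemma 4 with $T'=\{j:u'_j<\lambda'\}$, which does not contain $i$. The resulting set $B$ contains $i$, every $j\in B$ has $u'_j\ge\lambda'$, and

$$V_i+U'(B\setminus\{i\})\le(c+\theta)|B|.\tag{9}$$

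If $\lambda'\ge c+1$, then $U'_j\ge c+1$ for all $j\in B$. Inequality (9) then forces $V_i<c+1$, and (8) holds.

It remains to treat $\lambda'=c+\theta'$ with $\theta<\theta'<1$. Now $V_i\le U'_i\le c+1$, and $V_i=c+1$ requires $i$ to be lucky. We may assume that this event has positive probability.

*The mechanism ME.* Let $x=u'-\lfloor u'\rfloor$. Consider the polytope of Lemma 1(c) for the profile $r'$ and $y=\lfloor u'\rfloor$, and take its smallest face containing $x$. The vertices of this face are the bases of a matroid.

Every admissible distribution with marginals $x$ is supported on these bases. One of them has full support, because $x$ lies in the relative interior of the face. Since $-t\log t$ has infinite slope at zero, the entropy maximizer also has full support. The Lagrange conditions then make $\log\Pr(L)$ an affine function of $\mathbf 1_L$. So Lemma 2 applies to the lucky set $L$.

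Put $H=\sum_{j\in B}(\lfloor u'_j\rfloor-c)\ge0$. Then $U'(B)=c|B|+H+|L\cap B|$, and taking expectations gives

$$\mathbb E|L\cap B|\ge\theta'|B|-H.$$

If $V_i=c+1$, then $i\in L$ and $V_i=U'_i$. So (9) gives

$$1\le|L\cap B|\le a,\qquad\text{where }a=\lfloor\theta|B|\rfloor-H.$$

In particular $a\ge1$. By Lemma 2,

$$\Pr(V_i=c+1)\le\frac{a\,\theta'}{\mathbb E|L\cap B|}\le\theta'\,\frac{\theta|B|-H}{\theta'|B|-H}\le\theta.$$

The last step uses $\theta'H\ge\theta H$. This proves (8).

*The mechanism DR.* Let $\sigma=\sum_{k\notin R_i}z'_{ik}=\lambda'-\mathbb EV_i$ be the expected number of unacceptable objects that $i$ receives. Taking expectations in (9) gives $\sigma\ge(\theta'-\theta)|B|$.

On the event $V_i=c+1$, the left side of (9) is at least $c|B|+1$. Hence $\theta|B|\ge1$, and so $1+\sigma\ge\theta'/\theta$.

The event $V_i=c+1$ requires that neither $i$'s dummy edge, of weight $1-\theta'$, nor any of her edges to unacceptable objects be selected. By (P3),

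$$\Pr(V_i=c+1)\le\theta'\prod_{k\notin R_i}(1-z'_{ik})\le\theta'\exp(-\sigma)\le\frac{\theta'}{1+\sigma}\le\theta.\qquad∎$$

### Proof of Theorem 3

Let $S$ be the coalition, and put $v=\mathbb EV$. For $j\in S$, extend $w_j$ linearly between integers. Truthful reports give agent $j$ the expected utility $w_j(u_j)$. By Jensen's inequality, the misreport gives her at most $w_j(v_j)$. So a weak gain requires $v_j\ge u_j$, and a strict gain requires $v_j>u_j$.

*The matroid domain.* Suppose that $v_j>u_j$ for all $j\in S$. Let $\lambda=\min_{j\in S}u_j$ and $T'=\{j:u'_j\le\lambda\}$. Members of $S$ have $u'_j\ge v_j>\lambda$, so $T'$ contains none of them.

The set $B$ of Lemma 4 contains a member of $S$ with $u_j=\lambda$, so it is nonempty. Every $j\in B$ has $v_j>\lambda$. For members of $S$ this holds by assumption, and for the others because $v_j=u'_j$. This contradicts Lemma 4.

*The additive domain.* Let $z$ and $z'$ be the matrices of assignment probabilities at $r$ and $r'$. By (P1) and (P2), a lottery induces every matrix with entries in $[0,1]$ that respects capacities and acceptability. The ES therefore has the following property at every profile.

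(∗) If $i$ accepts $k$ and $z_{ik}<1$, then $k$ is fully assigned, and $u_j\le u_i$ for every $j$ with $z_{jk}>0$.

Otherwise, moving a small amount of $k$ to $i$ would contradict efficiency or leximin optimality.

Suppose that $v_j\ge u_j$ on $S$. Let $K=\{j:v_j\ge u_j\}$, which contains $S$. Put $y_{jk}=z'_{jk}$ for $k\in R_j$ and $y_{jk}=0$ otherwise, so that $v_j=\sum_ky_{jk}$. I claim that, for every object $k$,

$$\sum_{j\in K}y_{jk}\le\sum_{j\in K}z_{jk}.$$

If not, some $i\in K$ has $y_{ik}>z_{ik}$. Then $k\in R_i$ and $z_{ik}<1$, so $k$ is fully assigned in $z$. Hence some $j\notin K$ has $y_{jk}<z_{jk}$, and (∗) gives $u_j\le u_i$.

Agent $j$ is truthful, so she reports $k$ and has $z'_{jk}=y_{jk}<1$. Also $z'_{ik}>0$. Property (∗) at $r'$ thus gives $u'_i\le u'_j$. It follows that

$$v_j=u'_j\ge u'_i\ge v_i\ge u_i\ge u_j,$$

which contradicts $j\notin K$.

Summing the claim over $k$ gives $v(K)\le u(K)$. So $v=u$ on $K$, and no member of $S$ gains strictly. ∎

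### Proof of Theorem 4

(i) Let $O=\{1,\dots,6\}$ and $M=O\cup\{7\}$. Fix the reports of eight agents. For each $k\in O$, one agent accepts only $k$. Two further agents accept all of $O$. Let $\phi(R)$ be the egalitarian score of the ninth agent when she reports $R$. Four kinds of report are needed.

- If $R=\{k\}\subseteq O$, then $\phi(R)=\frac12$. She shares $k$ with the agent who accepts only $k$, and the other seven agents get $\frac57$ each.
- If $R\subseteq O$ and $|R|\ge2$, then $\phi(R)=\frac23$. Give each single-object agent $\frac23$ of her object. The remaining thirds can be divided so that all nine agents get $\frac23$.
- If $R=\{7\}$, then $\phi(R)=1$.
- If $R=M$, then $\phi(R)=1$. The other eight agents share $O$ and get $\frac34$ each.

Suppose that a universally strategy-proof mechanism yields the ES. Draw one of its deterministic mechanisms, and let $h(R)$ be the ninth agent's score when she truthfully reports $R$. Then $\mathbb Eh(R)=\phi(R)$.

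By strategy-proofness, $h(R)$ is the maximum of $|X\cap R|$ over the bundles $X$ that she can obtain by some report. In particular, $h$ is monotone. With probability one $h(\{7\})=1$, and hence $h(M)\ge1$. Since $\mathbb Eh(M)=1$, we get $h\le1$ with probability one.

Let $E$ be the random set of objects in $O$ that she can obtain by some report. For $R\subseteq O$, we now have $\Pr(E\cap R\ne\emptyset)=\phi(R)$. Singletons give $\mathbb E|E|=3$.

On the other hand, $\Pr(E\ne\emptyset)=\frac23$, and $E$ meets each pair in $O$ with this same probability. So, with probability one, a nonempty $E$ meets every pair and has at least five elements. Thus $\mathbb E|E|\ge\frac{10}3$, a contradiction.

(ii) Let both agents report all three objects. All objects are then assigned, in bundles of sizes 2 and 1. Agent 1 receives some pair $P$ with probability $p>0$. By equal treatment, agent 2 also receives $P$ with probability $p$.

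Now let $P$ be the true acceptable set of both agents. Truthful reports give each a score of 1 with certainty. Jointly reporting all three objects gives each the scores $0,1,2$ with probabilities $p,\,1-2p,\,p$. Both strictly prefer this lottery, because their utilities are strictly convex. ∎
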